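\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{clm}{Claim}
\theoremstyle{definition}
\newtheorem{mech}{Mechanism}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}

\title{On Reaching the Revenue Maximal Nash Equilibrium in\\ Quality of Service Sensitive Markets with Private Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A service-provider sells the surplus capacity of an $M/G/1$ queue while keeping a mean waiting time promise to its primary customers. The buyer is a user-set that maximizes its arrival rate subject to a demand constraint, linear in price and quoted waiting time. Gupta and Hemachandra showed that this game has a continuum of Nash equilibria (NE) and raised the problem of designing a mechanism that reaches the revenue maximal one. We determine how closely this can be done when demand parameters are private and unrestricted in range, and the provider commits to take-it-or-leave-it contracts.

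With one private parameter, a deterministic truthful mechanism reaches the revenue maximal NE. With any two, no such mechanism secures a positive fraction of its revenue. Our main result concerns randomized mechanisms when the market size and the price elasticity are private and the delay elasticity is known. The largest fraction that can be secured in expectation in every queue is exactly $e/(e+1)\approx0.731$, and no queue admits more than $8/9$. If the outcome must be a NE, the corresponding constant is exactly $1/2$. The fraction $1/2$ remains attainable when all parameters are private, and for non-linear demand with a concave revenue curve, where it is optimal in every queue.
\end{abstract}

\noindent\textbf{Keywords:} Pricing, priority queues, Nash equilibrium, mechanism design, value maximizers, service level agreements.

\section{Introduction}

A computing centre or a network operator often has more capacity than its contracted customers use. It can sell the surplus to a second market, provided that the contracted customers still receive the Quality of Service (QoS) they were promised. The second market cares about both price and waiting time, and its own traffic determines what waiting time can be offered.

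Sinha, Rangaraj and Hemachandra \cite{SRH} modelled this as joint pricing and scheduling in a two class queue. The secondary demand is $a-b\theta-cS$, where $\theta$ is the price and $S$ is the quoted mean waiting time. Gupta and Hemachandra \cite{GH} settled a conjecture on which the finite step algorithm of \cite{SRH} depended. They also recast the model as a game between a revenue maximizing service-provider and a user-set that maximizes its arrival rate. This game has a continuum of Nash equilibria (NE), and the algorithm computes the one with the largest revenue. Two problems are left open in \cite{GH}: designing a mechanism that brings the market to this NE, and handling non-linear demand.

A provider who knows $(a,b,c)$ and can commit may simply post the revenue maximal terms. These parameters describe the user-set, however, and the user-set may misstate them. For example, a reseller can claim to represent a large market that can afford only a low price. The algorithm then awards it a large volume on terms that it is glad to accept.

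We ask what fraction of the revenue of the revenue maximal NE can be secured against such a user-set. We assume that the provider commits to its mechanism, that a contract is accepted or declined as a whole, and that a private parameter can be any positive number. Table~\ref{tab} gives the results.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Private information & Deterministic & Randomized, NE outcomes & Randomized, any contract\\ \hline
One of $a$, $b$, $c$ & $1$ & $1$ & $1$\\
$a$ and $b$ & $0$ & $1/2$ & $e/(e+1)$\\
$a$, $b$ and $c$ & $0$ & $1/2$ & in $[1/2,\ e/(e+1)]$\\
Demand with concave revenue & $0$ & $1/2$ & $1/2$\\ \hline
\end{tabular}
\caption{The largest fraction of the maximal revenue that a truthful mechanism can secure in every queue. All entries but one are exact.}\label{tab}
\end{table}

The main result is the constant $e/(e+1)$ (Theorems~\ref{thm:mech} and~\ref{thm:tight}). The mechanism that attains it is built from a linear differential equation, and most of the work is to show that its probabilities add up to at most one. The matching examples have a heavily loaded primary class with a nearly tight promise. Nearly tight promises form the range $I^-$ that is the subject of the conjecture settled in \cite{GH}.

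In the same examples, mechanisms that choose among NE are held to $1/2$ (Theorem~\ref{thm:half}). So the provider gains by sometimes quoting a longer waiting time than it could deliver, which never happens at a NE. Some loss is also unavoidable outside these examples: when $a$ and $b$ are private, no queue admits a fraction above $8/9$ (Theorem~\ref{thm:every}).

\subsection{Related literature}

The model of \cite{SRH} is studied further in \cite{GH,GHV}, always with known demand. Incentive compatible pricing of priority queues was developed by Mendelson and Whang \cite{MW}. Af\`eche \cite{Afeche} showed that a revenue maximizer may delay customers on purpose in order to screen them, and our longer quotes are an instance of this idea. In \cite{MW,Afeche} individual customers have private types and quasi-linear utilities, while aggregate demand is known. Here the aggregate demand is private.

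A player who maximizes volume subject to a constraint on price is called a \emph{value maximizer} in the literature on advertising auctions. The closest work to ours is by Balseiro, Deng, Mao, Mirrokni and Zuo \cite{B21}. They show that the full-information revenue can be obtained from value maximizers when either the values or the return-on-spend targets are private, but not when both are. Theorem~\ref{thm:det}(i) is the analogue of their positive result. In \cite{B24} they find the optimal deterministic sequential screening mechanism for a known prior.

Lu, Xu and Zhang \cite{LXZ} use the same worst-case comparison with the full-information revenue as we do. For a divisible item, linear valuations and several bidders whose values, budgets and targets are private, they obtain the fraction $1/52$. Liu, Shen and Wang \cite{LSW} obtain $1/2$ by market clearing when valuations are public. These results do not cover the present problem, in which a single buyer's willingness to pay falls with volume and congestion in a privately known way. We know of no earlier revenue guarantee or impossibility bound for the game of \cite{GH} with private demand.

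Two standard tools are used in Section~\ref{sec:half}: a randomly shifted geometric grid, familiar from search problems and competitive auctions \cite{BN,GoH}, and the sign change argument of Karlin and Novikoff \cite{KN}.

\section{System Description}\label{sec:model}

\subsection{The queue and its equilibria}

Primary and secondary customers arrive in independent Poisson streams of rates $\lambda_p\in(0,\mu)$ and $x$. We call $x$ the \emph{volume}; it is $\lambda_s$ in \cite{GH}. Service times are i.i.d.\ with mean $1/\mu$ and variance $\sigma^2$, and $\psi=(1+\sigma^2\mu^2)/2$. The primary mean waiting time must not exceed $S_p$, where
\[
S_p>\hat S_p=\frac{\psi\lambda_p}{\mu(\mu-\lambda_p)}.
\]
A \emph{queue} means a choice of $(\lambda_p,\mu,\sigma,S_p)$. It is common knowledge.

We use one result from queueing theory \cite{FG}. Let $\lambda=\lambda_p+x<\mu$. The pairs of mean waiting times achievable by non-preemptive, non-anticipative, work conserving policies are exactly those with
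\[
\lambda_pW_p+xW_s=\frac{\psi\lambda^2}{\mu(\mu-\lambda)},\qquad
W_p\ge\frac{\psi\lambda}{\mu(\mu-\lambda_p)},\qquad
W_s\ge\frac{\psi\lambda}{\mu(\mu-x)}.
\]
Each pair is achieved by Kleinrock's delay dependent priority \cite{K} with some parameter $\beta\in[0,\infty]$.

It follows that the positive volumes compatible with $W_p\le S_p$ form an interval $\X$ with endpoints $0$ and
\[
\bar x=\min\{\mu(\mu-\lambda_p)S_p/\psi-\lambda_p,\ \mu-\lambda_p\}.
\]
The endpoint $\bar x$ belongs to $\X$ exactly when $S_p<\psi/(\mu-\lambda_p)$. For $x\in\X$, the least secondary mean waiting time is $W(x)=L(x)/x$, where
\begin{equation}\label{eq:L}
L=\max\{L_1,L_2\},\qquad L_1(x)=\frac{\psi x(\lambda_p+x)}{\mu(\mu-x)},\qquad
L_2(x)=\frac{\psi(\lambda_p+x)^2}{\mu(\mu-\lambda_p-x)}-\lambda_pS_p .
\end{equation}
Both $L_1$ and $L_2$ are increasing and strictly convex, and $L_2(0)<L_1(0)=0$. So $L$ is increasing and strictly convex with $L(0)=0$, and $W$ is continuous and strictly increasing. If $\bar x\notin\X$, then $W(x)\to\infty$ as $x\uparrow\bar x$.

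The \emph{type} of the user-set is $t=(a,b,c)\in(0,\infty)^3$, consisting of the market size, the price elasticity and the delay elasticity. Put
\[
g(x)=x+cW(x),\qquad a_0=g(0+).
\]
In the game of \cite{GH}, the user-set chooses the largest volume with $x\le a-b\theta-cS$. Given $x$, the provider chooses $\theta\ge0$, $S$ and the schedule to maximize $\theta x$, subject to this constraint and both waiting time promises. The NE with positive volume are therefore
\begin{equation}\label{eq:NE}
x\in\X\ \text{ with }\ g(x)\le a,\qquad S=W(x),\qquad \theta=(a-g(x))/b .
\end{equation}
The revenue of the revenue maximal NE is
\begin{equation}\label{eq:U}
O^*(t)=\frac{U(a)}{b},\qquad U(a)=\max_{x\in\X\cup\{0\}}\{ax-x^2-cL(x)\}.
\end{equation}
The maximizer $x^*(a)$ is unique. A type is \emph{active} if $O^*(t)>0$, that is, if $a>a_0$.

\subsection{Mechanisms}

A \emph{contract} is a triple $(x,\theta,S)$ with $x\in\X$, $\theta\ge0$ and $S\ge W(x)$. Its \emph{threshold} is $Y=x+cS$. Type $t$ \emph{accepts} it if the demand constraint $Y+b\theta\le a$ holds. The user-set either takes the contracted volume or declines and gets volume $0$. There is also a null contract, with volume $0$, which every type accepts.

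Some coordinates of $t$ are private and range over $(0,\infty)$; the others are public. A \emph{mechanism} assigns to each report $t$ a probability distribution on the contracts that $t$ accepts. We write $\E_t$ for expectation under this distribution. The user-set's payoff is its expected volume, so the mechanism is \emph{truthful} if
\begin{equation}\label{eq:IC}
\E_t[x]\ \ge\ \E_{t'}\big[x\,\ind\{t\text{ accepts the contract}\}\big]\qquad\text{for all }t,t'.
\end{equation}
This covers any procedure that ends with an offer which may be declined, since type $t$ can copy the optimal play of $t'$ and then decline what it cannot accept.

The \emph{guarantee} of a mechanism is the infimum of $\E_t[\theta x]/O^*(t)$ over active types. A mechanism \emph{selects NE} if every non-null contract offered on report $t$ is of the form \eqref{eq:NE} for $t$.

\section{An optimal mechanism and a matching bound}\label{sec:main}

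In this section $a$ and $b$ are private and $c$ is public. We first prove four claims. They lead to a mechanism with guarantee $r^*=e/(e+1)$, which we then show to be best possible in the worst case.

For $y>a_0$, let
\[
X(y)=\max\{x\in\X: g(x)\le y\},\qquad \phi(y)=1/X(y).
\]
Thus $X(y)$ is the largest volume of a contract with threshold $y$. For $a>a_0$, let $y^*(a)=g(x^*(a))\in(a_0,a)$ be the threshold of the revenue maximal NE. We write $\phi'$ for the right derivative.

\begin{clm}\label{c:basic}
(i) The function $\phi$ is convex and nonincreasing, and tends to $1/\bar x$.

(ii) The function $U$ is convex and continuously differentiable, $U(a_0)=U'(a_0)=0$, and $U'(a)\to\bar x$ as $a\to\infty$. For $a>a_0$ we have $U'(a)=x^*(a)=X(y^*(a))>0$.

(iii) For $a>a_0$, the convex function
\[
D_a(y)=\phi(y)-\frac{a-y}{U(a)},\qquad y>a_0,
\]
is nonnegative and vanishes only at $y^*(a)$.
\end{clm}

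\begin{proof}
The function $g(1/u)=1/u+c\,uL(1/u)$ is convex in $u$, because $L$ is convex. Hence the epigraph $\{(y,u):1/u\in\X,\ g(1/u)\le y\}$ of $\phi$ is convex. The rest of (i) is immediate.

By \eqref{eq:U}, $U$ is the conjugate of a strictly convex function with bounded domain. So it is continuously differentiable with $U'=x^*\le\bar x$. Since $U(a)\ge x(a-g(x))$ for every $x\in\X$, its slope tends to $\bar x$. This gives (ii).

Finally, $U(a)\ge X(y)\,(a-g(X(y)))\ge X(y)(a-y)$. Equality holds exactly when $X(y)=x^*(a)$ and $y=g(X(y))$, which proves (iii).
\end{proof}

The mechanism will give a market of size $a$ the expected volume $r^*q(a)$, where
\begin{equation}\label{eq:q}
q(a)=\int_a^\infty U'(s)\,h(s)\exp\Big(-\int_a^s h\Big)\,ds,\qquad h=\frac{X}{U},\qquad a>a_0 .
\end{equation}
Since $X(s)\ge X(y^*(s))=U'(s)$, we have $h\ge U'/U$ and $\int_a^\infty h=\infty$. So $q(a)$ is an average of $U'$ over $(a,\infty)$ with a positive density. Therefore
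\begin{equation}\label{eq:ode}
U'\le q\le\bar x,\qquad \phi\,q'=\frac{q-U'}{U}\ge0,
\end{equation}
and $q>U'$ wherever $U'<\bar x$. Put $m=\phi q$ and, with $y^*=y^*(a)$,
\begin{equation}\label{eq:JK}
J(a)=m(a)-\int_{y^*}^a q\,D_a'\,dy,\qquad
K(a)=m(a)\exp\Big(-\int_{y^*}^a X\,D_a'\,dy\Big).
\end{equation}
The total probability used by the mechanism will be at most $r^*(1+\sup J)$, so we need $J\le1/e$. We obtain this by comparing $J$ with $K$.

\begin{clm}\label{c:der}
The functions $J$ and $K$ are continuously differentiable on $(a_0,\infty)$, with
\[
J'=\frac{U'}{U}\Big(\frac1U\int_{y^*}^aq-1\Big),\qquad
\frac{K'}{K}=\frac{U'}{U}\Big(A-\frac1m\Big),\qquad\text{where } A(a)=\frac1{U(a)}\int_{y^*}^aX .
\]
\end{clm}

\begin{proof}
By Claim~\ref{c:basic}(iii), $D_a'=\phi'+1/U(a)$ is negative to the left of $y^*$ and positive to its right. So for continuous $f$,
\[
\int_{y^*}^afD_a'\,dy=\int_{a_0}^af(y)\Big(\phi'(y)+\frac1{U(a)}\Big)^+dy .
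\]
The integrand vanishes near $a_0$, locally uniformly in $a$. The integral is thus locally Lipschitz in $a$. By dominated convergence, its derivative at almost every $a$ is
\[
f(a)\Big(\phi'(a)+\frac1U\Big)-\frac{U'}{U^2}\int_{y^*}^af .
\]
By \eqref{eq:ode}, $m'=q(\phi'+1/U)-U'/U$ almost everywhere. Taking $f=q$ and $f=X$ gives the two formulas almost everywhere. Their right sides are continuous and $J,K$ are locally Lipschitz, so the formulas hold everywhere.
\end{proof}

\begin{clm}\label{c:K}
$K(a)\le1/e$ for all $a>a_0$.
\end{clm}

\begin{proof}
Let $\omega=\phi(a)/\phi(y^*)=\phi(a)U'(a)\in(0,1]$. Since $\int_{y^*}^aXD_a'=\ln\omega+A$,
\begin{equation}\label{eq:K2}
K=\frac m\omega\,e^{-A}=\frac q{U'}\,e^{-A}.
\end{equation}
On $[y^*,a]$ the function $\phi$ lies below its chord, and $a-y^*=U(a)\phi(y^*)$. Integrating the reciprocal of the chord gives
\[
A\ \ge\ A_0=\frac{\ln(1/\omega)}{1-\omega}\ \ge\ 1,
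\]
where $A_0=1$ if $\omega=1$. Write $\omega=e^{-2\xi}$. Then
\[
\ln\big(\omega A_0e^{A_0-1}\big)=\xi\coth\xi-1+\ln\frac{\xi}{\sinh\xi}.
\]
This tends to $0$ as $\xi\downarrow0$, and its derivative is $1/\xi-\xi/\sinh^2\xi\ge0$. Hence $\omega Ae^{A-1}\ge1$.

Suppose $K(a)>1/e$. By \eqref{eq:K2}, $mA>\omega Ae^{A-1}\ge1$, so $K'(a)>0$ by Claim~\ref{c:der}. Thus once $K$ exceeds $1/e$, it increases forever. But $q/U'\to1$ and $A\ge1$, so $\limsup_{a\to\infty}K(a)\le1/e$. This is a contradiction.
\end{proof}

\begin{clm}\label{c:J}
$J(a)\le1/e$ for all $a>a_0$.
\end{clm}

\begin{proof}
We first show that
\begin{equation}\label{eq:impl}
\int_{y^*}^aq\le U(a)\quad\Longrightarrow\quad J(a)\le K(a).
\end{equation}
Assume the left side. Put $\Lambda=U(a)$ and $G(s)=\Lambda-\int_s^aq$, so that $0\le G\le\Lambda$ on $[y^*,a]$. Fix $y\in[y^*,a]$. Since $q\ge U'\ge0$, we have $U(s)\ge\max\{G(s),U(y)\}$ for $s\in[y,a]$. The substitution $v=G(s)$ gives
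\[
\int_y^aq\Big(\frac1U-\frac1\Lambda\Big)ds
\le\int_0^\Lambda\Big(\frac1{\max\{v,U(y)\}}-\frac1\Lambda\Big)dv
=\ln\frac{\Lambda}{U(y)}=\int_y^a\frac{U'}U\,ds .
\]
By \eqref{eq:ode}, this says $\int_y^a\phi q'\le\int_y^aq/\Lambda$. Adding $\int_y^a\phi'q$ to both sides yields
\[
Z(y):=m(a)-\int_y^aqD_a'\ \le\ m(y).
\]
As $D_a'\ge0$ on $[y^*,a]$, we get $Z'=mXD_a'\ge ZXD_a'$ almost everywhere there. So $Z(y)\exp(\int_y^aXD_a')$ is nondecreasing on $[y^*,a]$. Since $Z(y^*)=J(a)$ and $Z(a)=m(a)$, comparing the endpoints proves \eqref{eq:impl}.

Now suppose $J(a)>1/e$. By \eqref{eq:impl} and Claim~\ref{c:K}, $\int_{y^*}^aq>U(a)$, so $J'(a)>0$ by Claim~\ref{c:der}. As before, $J$ then increases forever. It remains to see that $J(a)\to0$ as $a\to\infty$.

Integration by parts gives $J(a)=\int_{y^*}^aD_a\,q'\,dy$. For $y\in[y^*,a]$ we have $0\le D_a(y)\le D_a(a)=\phi(a)$, which is bounded for large $a$. Also $\phi(y)\le\phi(y^*)$, so
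\[
D_a(y)\le\frac{y-y^*}{U(a)}\le\frac{y-a_0}{U(a)},
\]
which tends to $0$ for fixed $y$. Since $q'$ is integrable on $(a_0,\infty)$, dominated convergence gives $J(a)\to0$.
\end{proof}

\subsection{Validity of the mechanism}

\begin{mech}\label{m:one}
The input is the report $(a,b)$.
\begin{enumerate}
\item If $a\le a_0$, offer the null contract and stop.
\item Find $z\in(a_0,a)$ with $\int_z^aq=U(a)$.
\item Draw a threshold $Y$ from the measure with an atom of mass $r^*\phi(z)q(z)$ at $z$ and density $r^*\phi q'$ on $(z,a)$. With the remaining probability, offer the null contract and stop.
\item Offer $x=X(Y)$, $S=(Y-X(Y))/c$ and $\theta=(a-Y)/b$.
\end{enumerate}
\end{mech}

\begin{thm}\label{thm:mech}
Let $a,b$ be private and $c$ public. In every queue, Mechanism~\ref{m:one} is well defined and truthful, and its expected revenue is exactly $\frac e{e+1}O^*(t)$ for every type $t$. If $S_p\ge\psi/(\mu-\lambda_p)$, it selects NE.
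\end{thm}

\begin{proof}
The point $z$ exists and is unique, because $q$ is positive and $\int_{a_0}^aq>\int_{a_0}^aU'=U(a)$. Step~4 gives a contract, since $g(X(Y))\le Y$ means $S\ge W(x)$. The reported type accepts it. If $S_p\ge\psi/(\mu-\lambda_p)$, then $g$ is unbounded, so $g(X(Y))=Y$ and the contract is of the form \eqref{eq:NE}.

\emph{Total probability.} For $s\ge z$ put
\[
N(s)=\phi(z)q(z)+\int_z^s\phi q'=m(s)-\int_z^sq\phi' .
\]
We need $N(a)\le1/r^*=1+1/e$. If $\phi'(z)=0$, then $\phi=1/\bar x$ on $[z,\infty)$, and $N(a)=q(a)/\bar x\le1$.

Otherwise choose $a_1$ with $U(a_1)=-1/\phi'(z)$. Then $D_{a_1}'(z)=0$, so $z$ minimizes $D_{a_1}$, and hence $z=y^*(a_1)<a_1$. Define
\[
H(s)=N(s)+\frac1{U(a_1)}\Big(U(s)-\int_z^sq\Big),\qquad s\ge z.
\]
By \eqref{eq:ode},
\[
H'(s)=\big(q(s)-U'(s)\big)\Big(\frac1{U(s)}-\frac1{U(a_1)}\Big),
\]
so $H$ is largest at $a_1$. By Step~2 and Claim~\ref{c:J},
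\[
N(a)=H(a)\le H(a_1)=1+J(a_1)\le1+1/e .
\]

\emph{Truthfulness.} Since $X\phi=1$, an active report $(a,b)$ gives
\begin{equation}\label{eq:cdf}
\E_{(a,b)}[x\,\ind\{Y\le y\}]=
\begin{cases}0,&y<z,\\ r^*q(\min\{y,a\}),&y\ge z.\end{cases}
\end{equation}
An active type of market size $\tilde a$ accepts only contracts with $Y\le\tilde a$. As $q$ is nondecreasing, no report gives it more than $r^*q(\tilde a)$, and the true report gives exactly this. An inactive type accepts only the null contract.

\emph{Revenue.} By \eqref{eq:cdf} and Step~2,
\[
b\,\E_{(a,b)}[\theta x]=\E_{(a,b)}[x(a-Y)]=r^*\int_z^aq=r^*U(a).\qedhere
\]
\end{proof}

\begin{rmk}
The user-set is indifferent among prices that it accepts, so truth-telling is only weakly optimal. It can be made strictly optimal for active types at arbitrarily small cost. With a small probability, replace the mechanism by the following test. Draw two contracts independently from a positive density on the set of contracts. Among those that the reported type accepts, offer the one of larger volume.

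The true report is optimal for every draw. If $t$ is active and $t'\ne t$, there is a nonempty open set of contracts accepted by exactly one of $t$ and $t'$. With positive probability one draw lies in this set, while the other has smaller volume and is accepted by $t$. On this event, reporting $t'$ gives $t$ strictly less volume.
\end{rmk}

\subsection{Optimality of the constant}\label{sec:opt}

A type with very small $b$ can afford any price. The provider can therefore keep a contract away from such a type only through its threshold. The next claim records this.

\begin{clm}\label{c:screen}
Consider a truthful mechanism with guarantee $r$. The limit $Q(a)=\lim_{b\downarrow0}\E_{(a,b)}[x]$ exists and is nondecreasing in $a$. For all $a,b,y>0$,
\begin{equation}\label{eq:screen}
\E_{(a,b)}[x\,\ind\{Y<y\}]\le Q(y),\qquad rU(a)\le\E_{(a,b)}[x(a-Y)] .
\end{equation}
\end{clm}

\begin{proof}
Raising $a$ or lowering $b$ enlarges the set of accepted contracts. By \eqref{eq:IC}, $\E_{(a,b)}[x]$ is therefore nondecreasing in $a$ and nonincreasing in $b$. It is also at most $\bar x$, which proves the first statement.

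Again by \eqref{eq:IC}, $\E_{(y,b')}[x]\ge\E_{(a,b)}[x\,\ind\{Y+b'\theta\le y\}]$. Letting $b'\downarrow0$ gives the first inequality. The second follows from $b\theta\le a-Y$.
\end{proof}

We now describe the hard queues. Take exponential service with $\mu=1$, so that $\psi=1$, and take $c=1$. For $p\in(0,1)$ and $0<\varepsilon<1-p$, let
\begin{equation}\label{eq:hard}
\lambda_p=p,\qquad S_p=\frac{p+\varepsilon}{1-p}.
\end{equation}
Then $\X=(0,\varepsilon]$. Put
\[
\alpha=\frac{p(2-p)}{(1-p)^2},\qquad \eta=\frac p{1-p},\qquad u_0=\frac{\eta}{\alpha-p}=\frac{1-p}{1+p-p^2}\in(0,1).
\]
Here $\alpha$ is the market size called $a_l$ in \cite{GH}. For fixed $a>\alpha$ and small $\varepsilon$, $S_p$ lies in the interval $I^-$ of that paper. We rescale volume, threshold, market size and revenue by
\[
x=\varepsilon u,\qquad Y=\alpha+\eta\tau,\qquad a=\alpha+\eta s,\qquad V_\varepsilon(s)=\frac{U(\alpha+\eta s)}{\varepsilon\eta}.
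\]
Note that $a>0$ for all $s\ge-1$.

\begin{clm}\label{c:hard}
In the queue \eqref{eq:hard}, every contract has $u\le1$ and $u\tau\ge-1$. As $\varepsilon\downarrow0$ with $p$ fixed, $g(\varepsilon)\to\alpha-\eta$ and
\[
\liminf V_\varepsilon(s)\ge(1-u_0)(1+s^+)\qquad\text{for every }s\ge-1 .
\]
\end{clm}

\begin{proof}
We have $L_2(0)=-\eta\varepsilon$ and $L_2'(0)=\alpha$. By convexity, $xY\ge L_2(x)\ge\alpha x-\eta\varepsilon$, which is $u\tau\ge-1$.

For fixed $u\in[u_0,1]$, \eqref{eq:L} gives
\[
u\,g(\varepsilon u)\to\max\{pu,\ \alpha u-\eta\}=\alpha u-\eta .
\]
Taking $u=1$ gives the limit of $g(\varepsilon)$. Using the volume $\varepsilon u$ in \eqref{eq:U} gives $\liminf V_\varepsilon(s)\ge1+su$. Take $u=u_0$ if $s\le0$, and $u=1$ otherwise.
\end{proof}

\begin{thm}\label{thm:tight}
Let $a,b$ be private and $c=1$. For every $r>e/(e+1)$ there is an $M/M/1$ queue of the form \eqref{eq:hard} in which no truthful mechanism has guarantee $r$ or more.
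\end{thm}

\begin{proof}
Consider a truthful mechanism with guarantee at least $r$, and put $\hat Q(s)=Q(\alpha+\eta s)/\varepsilon\in[0,1]$. Let $s\ge-1$. A non-null contract accepted at market size $\alpha+\eta s$ has $\tau\le s$, and it satisfies
\[
u(s-\tau)\ \le\ 1-u+\int_{-1}^s u\,\ind\{\tau<\zeta\}\,d\zeta .
\]
Indeed, for $\tau\ge-1$ this reduces to $u\le1$, and for $\tau<-1$ it reduces to $u\tau\ge-1$. It is trivial for the null contract. Take expectations, apply \eqref{eq:screen} and let $b\downarrow0$. This gives
\[
rV_\varepsilon(s)\le1-\hat Q(s)+\int_{-1}^s\hat Q(\zeta)\,d\zeta .
\]
Multiply by $e^{-(s+1)}$ and integrate over $s\ge-1$. By Fubini's theorem the two terms in $\hat Q$ cancel, leaving
\begin{equation}\label{eq:dual}
r\int_{-1}^\infty V_\varepsilon(s)\,e^{-(s+1)}\,ds\le1 .
\end{equation}
By Claim~\ref{c:hard} and Fatou's lemma, the lower limit of this integral as $\varepsilon\downarrow0$ is at least $(1-u_0)(1+1/e)$. Since $u_0\to0$ as $p\uparrow1$, \eqref{eq:dual} fails if we choose $p$ close to $1$ and then $\varepsilon$ small.
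\end{proof}

\subsection{A bound for every queue}

\begin{thm}\label{thm:every}
Let $a,b$ be private. In every queue and for every public $c$, each truthful mechanism has guarantee at most $8/9$.
\end{thm}

\begin{proof}
We use markets that are barely active. Near $0$ we have $L=L_1$, so $g$ is smooth there with positive derivative. Hence $X(a_0+d)/d$ has a finite positive limit as $d\downarrow0$. Also $U(a_0+d)\ge X(a_0+d/2)\,d/2$. So for each $\delta>0$ there are $k,d_0>0$ with
\[
X(a_0+d)\le kd,\qquad U(a_0+d)\ge(1-\delta)kd^2/4\qquad(0<d\le d_0).
\]
Given a truthful mechanism with guarantee $r$, put $\kappa(d)=Q(a_0+d)/(kd)\in[0,1]$ and $\kappa^*=\sup_{0<d\le d_0}\kappa(d)$.

For a non-null contract accepted at market size $a_0+d$, write $x=kdu$ and $Y=a_0+dv$. Then $0<u\le v\le1$. With $w=2/9$,
\[
u(1-v)\le w+u\Big(1-v-\frac wv\Big)
\le w-wu+\int_{\sqrt w}^1u\,\ind\{v<s\}\Big(1-\frac w{s^2}\Big)ds .
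\]
The second step uses $1-v-w/v=-w+\int_v^1(1-w/s^2)\,ds$. The resulting bound is trivial for the null contract. Take expectations, apply \eqref{eq:screen} and let $b\downarrow0$:
\[
\frac{(1-\delta)r}4\le w-w\kappa(d)+\kappa^*\int_{\sqrt w}^1\Big(s-\frac ws\Big)ds .
\]
As $\kappa(d)$ approaches $\kappa^*$, the right side tends to
\[
w+\frac{\kappa^*}2(1-3w+w\ln w)=\frac29+\frac{\kappa^*}9\Big(\frac32-\ln\frac92\Big)\le\frac29 ,
\]
because $e^{3/2}<9/2$. Now let $\delta\downarrow0$.
\end{proof}

\section{Selecting from the continuum of NE}

We now turn to mechanisms whose outcome is a NE, as envisaged in \cite{GH}. We treat deterministic selection first, then randomized selection, and finally non-linear demand.

\subsection{Deterministic mechanisms}

\begin{thm}\label{thm:det}
The following hold in every queue.

(i) If only one of $a,b,c$ is private, then offering the revenue maximal NE of the reported type is truthful.

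(ii) If at least two of $a,b,c$ are private, then every deterministic truthful mechanism has guarantee $0$, whether or not it selects NE.
\end{thm}

\begin{proof}
(i) Inactive reports receive the null contract. By \eqref{eq:U}, $x^*$ is nondecreasing in $a$, nonincreasing in $c$ and independent of $b$. A larger volume can thus come only from overstating $a$ or understating $c$. The demand constraint binds at a NE, so in both cases the true type declines the offer.

(ii) We may assume that exactly two parameters are private, by fixing the third. In each case we use a family of types $t(y,M)$, $y,M>0$, for which the highest acceptable price is
\[
\frac{a-x-cS}b=M\,w(x)\big(y-T(x,S)\big)-\chi(x).
\]
The three families are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Private & $t(y,M)$ & $T(x,S)$ & $w(x)$ & $\chi(x)$\\ \hline
$a,b$ & $(y,\ 1/M,\ c)$ & $x+cS$ & $1$ & $0$\\
$a,c$ & $(Mby,\ b,\ Mb)$ & $S$ & $1$ & $x/b$\\
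$b,c$ & $(a,\ 1/(My),\ 1/y)$ & $S/(a-x)$ & $a-x$ & $0$\\ \hline
\end{tabular}
\end{center}
In the last row only volumes $x<a$ can be accepted. In every row $w$ is positive and bounded, $\chi\ge0$, $T$ increases with $S$, and $T(x,W(x))$ is strictly increasing.

If the guarantee is positive, some type receives a volume $x_1>0$. Let $T_*$ be the infimum of $T$ over all offered contracts with volume at least $x_1$, and let $x_2=x_1/2$. Then $T_*\ge T(x_1,W(x_1))>T(x_2,W(x_2))$.

Fix $\delta>0$. For large $M$, the type $t(T_*+\delta,M)$ accepts one of these offered contracts. By truthfulness its own contract has volume at least $x_1$, and hence $T\ge T_*$. It therefore pays at most $M\delta\,\bar x\sup w$. On the other hand, the NE with volume $x_2$ shows that
\[
\liminf_{M\to\infty}\frac{O^*(t(T_*+\delta,M))}M\ \ge\ x_2\,w(x_2)\big(T_*-T(x_2,W(x_2))\big)>0 .
\]
This bound does not depend on $\delta$. Letting $\delta\downarrow0$ shows that the guarantee is $0$.
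\end{proof}

\subsection{Randomized selection}\label{sec:half}

The next mechanism does not need linear demand. A \emph{concave market} is a continuous function $v(x,S)$, strictly decreasing in each argument, whose revenue curve $R(x)=x\,v(x,W(x))$ is concave on $\X$. It accepts a contract if $\theta\le v(x,S)$. Its NE are the contracts $(x,v(x,W(x)),W(x))$, and $O^*=\sup R^+$. Every linear type is a concave market. So is $v=P(x)-CS$ for any $C>0$ and any continuous, strictly decreasing $P$ with $xP(x)$ concave.

Let $\gamma\approx1.594$ be the positive solution of $(1-e^{-\gamma})/\gamma=1/2$.

\begin{mech}\label{m:two}
Draw $\xi$ uniformly from $[0,1]$. Among the NE of the reported market whose volume lies in the grid $\{e^{\gamma(n+\xi)}:n\in\mathbb Z\}$, offer the one of largest volume. If there is none, offer the null contract.
\end{mech}

\begin{thm}\label{thm:half}
(i) In every queue, Mechanism~\ref{m:two} is truthful for each value of $\xi$, selects NE, and has guarantee at least $1/2$ over all concave markets. In particular this holds when $a,b,c$ are all private.

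(ii) Let $a,b$ be private and $c=1$. For every $r>1/2$ there is a queue of the form \eqref{eq:hard} in which no truthful mechanism that selects NE has guarantee $r$ or more.
\end{thm}

\begin{proof}
(i) For fixed $\xi$, every non-null offer has its volume in the grid. A market $v$ can accept volume $x$ only if $v(x,W(x))\ge0$. The true report obtains the largest grid volume with this property, so the mechanism is truthful.

For an active market, the volumes with $v(x,W(x))\ge0$ form an interval with endpoints $0$ and some $z>0$. The offered volume is $zu$, where $\ln u$ is uniform on $(-\gamma,0)$. So $u$ has density $f(u)=1/(\gamma u)$ on $(e^{-\gamma},1)$, and its mean is $1/2$ by the choice of $\gamma$.

The difference $f-1$ is positive between $e^{-\gamma}$ and $1/\gamma$, and nonpositive elsewhere in $(0,1)$. Let $\ell$ be the affine function that agrees with $u\mapsto R(zu)$ at these two points. By concavity, $(R(zu)-\ell(u))(f(u)-1)\ge0$. Also $\int_0^1\ell\,(f-1)=0$, because $f$ and the uniform density have the same mass and mean. Hence
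\[
\E[R(zu)]\ \ge\ \int_0^1R(zu)\,du\ \ge\ O^*/2 .
\]
The last step holds because $R$ is concave and nonnegative on $(0,z)$, with supremum $O^*$ there.

(ii) We use the notation of Section~\ref{sec:opt}. Fix $\delta\in(0,1)$, and let $s_1=-1+\delta$ and $s_2=1/\delta$. A NE has threshold at most $g(\varepsilon)$. By Claim~\ref{c:hard}, this is below $\alpha+\eta s_1$ for small $\varepsilon$. So for a mechanism that selects NE, \eqref{eq:screen} gives $\hat Q(s_2)\le\hat Q(s_1)$.

Suppose its guarantee is at least $r$. From $u\tau\ge-1$ we get $u(s-\tau)\le1+su$, and hence
\[
rV_\varepsilon(s_1)\le1-(1-\delta)\hat Q(s_1),\qquad rV_\varepsilon(s_2)\le1+\hat Q(s_1)/\delta .
\]
Adding $\delta(1-\delta)$ times the second inequality to the first gives
\[
r\big[V_\varepsilon(s_1)+\delta(1-\delta)V_\varepsilon(s_2)\big]\le1+\delta .
\]
By Claim~\ref{c:hard}, the lower limit of the bracket as $\varepsilon\downarrow0$ is at least $(1-u_0)(2-\delta^2)$. Since $r>1/2$, the inequality fails for small $\delta$, $p$ close to $1$, and then small $\varepsilon$.
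\end{proof}

\begin{rmk}
Mechanism~\ref{m:one} departs from the NE in only one way. When $\bar x\in\X$ and $Y>g(\bar x)$, it sells the full volume $\bar x$ with a quote $S>W(\bar x)$. A small market cannot accept this quote, however high a price it can pay. By Theorems~\ref{thm:mech} and~\ref{thm:half}, this device raises the worst-case guarantee from $1/2$ to $e/(e+1)$ when $c$ is public.
\end{rmk}

\subsection{Non-linear demand}

If the shape of the demand is also private, longer quotes no longer improve the guarantee.

\begin{thm}\label{thm:nonlin}
In every queue, each truthful mechanism for the class of all concave markets has guarantee at most $1/2$. So Mechanism~\ref{m:two} is optimal for this class.
\end{thm}

\begin{proof}
For $\delta,\nu>0$ define
\[
v_2(x,S)=1-\nu(x+S),\qquad v_1(x,S)=v_2(x,S)+\frac1\delta\min\Big\{\frac1\delta,\ \frac{\bar x}x-1\Big\}.
\]
Both are concave markets, since $\min\{x/\delta,\bar x-x\}$ is concave. Let $u\bar x$ be the expected volume of $v_1$. As $v_1\ge v_2$, truthfulness implies that the expected volume of $v_2$ is at most $u\bar x$. The expected revenues from $v_2$ and $v_1$ are therefore at most $u\bar x$ and $\bar x(1+(1-u)/\delta)$, respectively.

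As $\nu\downarrow0$, we have $O^*(v_2)\to\bar x$. The volume $\delta\bar x/(1+\delta)$ shows that $\liminf O^*(v_1)\ge\bar x/(\delta(1+\delta))$. A guarantee $r$ must thus satisfy
\[
r\le u+o(1),\qquad \frac r{1+\delta}\le1-u+\delta+o(1).
\]
Add these, let $\nu\downarrow0$, and then let $\delta\downarrow0$.
\end{proof}

\section{Discussion}

The revenue maximal NE can be reached when the user-set holds one private demand parameter. When the market size and the price elasticity are both private, it cannot be approached in any queue. With known delay elasticity, the best guarantee then lies between $e/(e+1)$ and $8/9$ in every queue, and $e/(e+1)$ is the exact worst case. Requiring a NE as the outcome lowers the worst case to $1/2$.

One entry of Table~\ref{tab} is not determined here. With all three linear parameters private and arbitrary contracts allowed, we have shown only that the constant lies between $1/2$ and $e/(e+1)$. Our impossibility proofs also use the unrestricted range of the private parameters, and it would be useful to know how the constants improve when $b$ lies in a known interval.

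\end{document}
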